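# Worst-Case Asymptotic Type 1 Error of the Generalized Levene's Scale Test: Median versus Mean Centring, and a Repair

Claude

*Autonomous unpublished manuscript*

**Summary.** The generalized Levene's scale ($gS$) test of Soave and Sun centres the outcome by least absolute deviation (LAD) regression, because ordinary least squares (OLS) fails for skewed errors. We ask how large the limiting type 1 error can be when the error distribution is least favourable. Consider independent observations whose errors have bounded kurtosis and stay away from the symmetric two-point distribution. For LAD, the answer at nominal level $\alpha$ is $\alpha^{1/\Lambda+o(1)}$ as $\alpha\to0$, where $\Lambda$ depends only on the design. With known groups, $1/\Lambda$ is the proportion of the sample in the smallest group. With group uncertainty, $\Lambda$ solves a variational problem, which we evaluate for two groups and for genotype dosages. For OLS the exponent is $1/4$ for every design. In this sense LAD is the less robust choice whenever a known group holds less than a quarter of the sample. We then add a constraint to the LAD fit that restores the $\chi^2$ limit uniformly over these error classes. The repair allows group uncertainty and, under a nondegeneracy condition, exchangeable families of a common size.

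**Key words:** Asymptotic size; Brown–Forsythe test; Group uncertainty; Heteroscedasticity; Least absolute deviation.

## 1. Introduction

Levene's test compares the spread of $k$ groups through an analysis of variance of absolute residuals (Levene, 1960). With residuals taken about the group means, its level is incorrect for skewed errors (Miller, 1968). Brown and Forsythe (1974) used medians instead, and simulation studies have made this the standard choice (Conover et al., 1981; Gastwirth et al., 2009). Soave and Sun (2017) extended the test to related individuals and uncertain genotypes. They showed that LAD regression plays the role of the median there, and they recommended it over OLS for all analyses.

The theory behind this advice concerns a fixed error distribution whose median is estimated at the usual rate (Carroll and Schneider, 1985; Machado and Santos Silva, 2000; Soave and Sun, 2017). A count or an ordinal score need not behave this way. If a cumulative probability is close to $1/2$, the sample median jumps between two values, and different groups can land on different values. Genetic studies add very unequal groups and very small significance levels. It is therefore natural to ask what each version of the test guarantees when nothing is assumed about the distribution near its median.

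Several tools for this question are available. Shapiro (1991) showed that a minimized sample average converges, after scaling, to a minimum of Gaussian variables when the minimizer is not unique. Knight (1998) studied LAD estimates under nonstandard conditions, and Segers (2014) allowed atoms in the absolute deviation about the mean. Computing worst-case size along drifting sequences is the approach of Andrews and Guggenberger (2010). Resistance of variance tests to outliers is a separate question; see El-Kotory and Ebrahim (2026). We know of no earlier determination of the worst-case type 1 error of either version of Levene's test.

In this paper, we find the exact exponent of that error for both versions, for independent observations with or without group uncertainty. The usual ranking can reverse. For a single-nucleotide polymorphism (SNP) with minor allele frequency (MAF) 0.1, tested at $5\times10^{-8}$, the worst-case limiting type 1 error exceeds 0.16 with LAD and is below 0.03 with OLS. We also show that a unique median is enough for the LAD test to be valid, with no density required. Finally, we give a modification that does not need a unique median.

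## 2. Methodology

We first define the worst-case type 1 error and describe the possible limits of the LAD statistic. We then solve the worst-case problem for LAD and for OLS, and present the modified test. Proofs are in the Appendices.

### 2.1 Notation and Statistical Model

Let $x_i=(1,z_i^T)^T\in\mathbb R^k$, where $z_i$ holds dummy variables, group probabilities or a dosage. The null model is
$$
y_i=x_i^T\beta+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
with errors independent of the covariates. When groups are uncertain, (1) is exact if the groups share one distribution. If their means differ, it is the working model of Soave and Sun (2017).

Until Section 2.5 the observations are independent and identically distributed. The distribution $\Pi$ of $x_i$, which we call the design, is fixed. It has bounded support, and $E(x_ix_i^T)$ is nonsingular. The error distribution $F$ belongs to
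$$
\mathcal F_K=\{F:\ E\varepsilon=0,\ E\varepsilon^2=1,\ E\varepsilon^4\le K,\ \operatorname{var}|\varepsilon|\ge1/K\}.
$$
Each class is weakly compact. Together they contain every standardized distribution with a finite fourth moment, except the symmetric two-point distribution.

Stage 1 fits (1) by OLS or LAD and sets $d_i=|y_i-x_i^T\hat\beta|$. Any LAD minimizer may be used. Stage 2 regresses $d_i$ on $x_i$, and $T$ denotes $k-1$ times the resulting $F$-statistic. Let $c_\alpha$ be the upper $\alpha$ point of $\chi^2_{k-1}$. The **worst-case type 1 error** is
$$
A(\alpha)=\sup_K\ \limsup_{n\to\infty}\ \sup_{F\in\mathcal F_K}\operatorname{pr}_F(T>c_\alpha). \tag{2}
$$
Subscripts indicate the stage 1 method. By equivariance we take $\beta=0$ and $\sigma=1$.

Write $E_x$, $\operatorname{var}_x$ and $\|\cdot\|$ for the mean, variance and norm in $L^2(\Pi)$. Let $\mathcal A$ and $\mathcal Q$ be the subspaces of polynomials in $z$ of degree at most 1 and 2, and put $\nu=\dim\mathcal Q-1$. Let $H$ be the orthogonal projection onto the mean-zero elements of $\mathcal A$.

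### 2.2 Limiting Distributions of $gS_{LAD}$

Allow the error distribution $F_n$ to depend on $n$, and define
$$
M_n(b)=E_{F_n}|\varepsilon-b|,\qquad \psi_n(b)=\sqrt n\,\{M_n(b)-\min M_n\}.
$$
The convex function $\psi_n$ measures how firmly the median is determined. Every sequence in $\mathcal F_K$ has a subsequence along which $F_n$ converges weakly and $\psi_n$ epi-converges to a closed convex function $\psi$, which may take the value $+\infty$ (Appendix A).

**Theorem 1.** *Suppose that $F_n\in\mathcal F_K$ converges weakly to $F$ and that $\psi_n$ epi-converges to $\psi$. Put $\tau^2=1-(\min_bE_F|\varepsilon-b|)^2$, so that $\tau^2\ge1/K$. Every subsequential limit in distribution of $T_{LAD}$ has the form*
$$
T_\infty=\frac{\|H\{\tau U+Wt+\psi(t)\}\|^2}{\tau^2+\|t\|^2}, \tag{3}
$$
*where $U$ and $W$ are independent standard Gaussian elements of $\mathcal A$ and $\mathcal Q$, and $t$ minimizes*
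$$
J(t)=E_x\{Wt+\psi(t)\},\qquad t\in\mathcal A. \tag{4}
$$
*If the minimizer is almost surely unique, then $T_{LAD}$ converges in distribution to $T_\infty$.*

Here $t$ is the limit of the fitted median function. A simple case shows what can go wrong. Let the outcome take the values 0, 1, 2 with probabilities $1/2-\eta$, $\eta$, $1/2$, with $\eta$ small. A group centred at 1 has almost constant $d_i$, whereas a group centred at 2 has highly variable $d_i$. If only the smallest group is centred at 2, the pooled variance greatly understates the variability of that group.

### 2.3 Worst-Case Type 1 Error of $gS_{LAD}$

Call a nonrandom triple $(W,\psi,t)$ *admissible* if $W\in\mathcal Q$, $\psi$ is closed and convex, and $t$ minimizes (4) with a finite minimum. Define
$$
\Lambda=\sup\frac{\|H\{Wt+\psi(t)\}\|^2}{\|t\|^2\operatorname{var}_x(W)}, \tag{5}
$$
where the supremum is over admissible triples with nonzero denominator.

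**Theorem 2.** *For independent observations and every design $\Pi$,*
$$
A_{LAD}(\alpha)\le\operatorname{pr}(\chi^2_{k-1}+\Lambda\chi^2_\nu\ge c_\alpha),
\qquad
\lim_{\alpha\to0}\frac{\log A_{LAD}(\alpha)}{\log\alpha}=\frac1\Lambda,
$$
*where the two $\chi^2$ variables are independent. The constant $\Lambda$ is as follows.*

*(a) Known groups. If the group probabilities are $w_1,\dots,w_k$, with $w=w_1$ the smallest, then $\Lambda=1/w$. Moreover, for every $\alpha$ and every $a\ge0$,*
$$
A_{LAD}(\alpha)\ge\Phi\left(-a\sqrt w-\sqrt{\frac{w\,c_\alpha}{1-w}}\right)\prod_{j=2}^k\Phi(a\sqrt{w_j}). \tag{6}
$$

*(b) Two uncertain groups, or a dosage. Let $k=2$, and let $u$ be the standardized covariate, with support having convex hull $[u_-,u_+]$. Put $p_2=u^2-(E_xu^3)u-1$, $\xi=\|p_2\|$, and*
$$
g(\theta)=\frac{E_x\{p_2\,1(u>\theta)\}}{E_x\{u\,1(u>\theta)\}}-\theta,
\qquad G=\sup_{u_-<\theta<u_+}|g(\theta)|.
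$$
*Then $\Lambda$ is the larger root of $\Lambda^2-(1+G^2+\xi^2)\Lambda+\xi^2=0$.*

*(c) Any design. Let $L$ be the largest Mahalanobis distance from $E_xz$ to a support point $z_0$. Put $u=(z-E_xz)^T\operatorname{var}_x(z)^{-1}(z_0-E_xz)/L$ and $\kappa=E_xu^3$. Then*
$$
1+(\kappa+1/L)^2\le\Lambda\le4L^2.
$$

Part (a) applies to the classical Brown–Forsythe test. Even with two equal groups, its worst-case type 1 error is $\alpha^{1/2+o(1)}$.

The least favourable distributions in Theorem 2 depend on $n$, but inflation also occurs for fixed distributions.

**Corollary 1.** *Let the groups be known, and let a fixed $F\in\mathcal F_K$ have a nondegenerate interval of medians with endpoints $b_1$ and $b_2$. If $r=\operatorname{var}|\varepsilon-b_1|/\operatorname{var}|\varepsilon-b_2|>1$, then, as $\alpha\to0$,*
$$
\liminf_{n\to\infty}\operatorname{pr}_F(T_{LAD}>c_\alpha)\ge\alpha^{1/r+w/(1-w)+o(1)}.
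$$

### 2.4 Worst-Case Type 1 Error of $gS_{OLS}$

Skewness invalidates the OLS version, but the damage has a limit that is free of the design.

**Theorem 3.** *For independent observations, every design $\Pi$ and every $\alpha$,*
$$
\operatorname{pr}(4\chi^2_{k-1}>c_\alpha)\le A_{OLS}(\alpha)\le2\operatorname{pr}(4\chi^2_{k-1}>c_\alpha).
$$
*In particular, $A_{OLS}(\alpha)=\alpha^{1/4+o(1)}$ as $\alpha\to0$.*

For all sufficiently small $\alpha$, LAD therefore has the smaller worst-case error if $\Lambda<4$, and the larger if $\Lambda>4$.

### 2.5 The Anchored Test, with Sample Correlation

We keep the LAD criterion but prevent the groups from choosing distant medians.

- **Stage 1.1.** Fit (1) by OLS, with residual standard deviation $\hat\sigma$. Add the median of the residuals to the intercept, and call the result $\tilde\beta$.
- **Stage 1.2.** Minimize $\sum_i|y_i-x_i^Tb|$ subject to $\max_i|x_i^T(b-\tilde\beta)|\le n^{-1/4}\hat\sigma$, keeping the ordinary LAD solution if it is feasible. Let $d_i$ be the absolute residuals.
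- **Stage 2.** Compute the statistic as before, and call it $T_{anc}$.

Stage 1.2 is a linear program.

We now let the sample consist of independent, identically distributed families of a fixed size $\ell$. Within a family the covariates are exchangeable, the errors are exchangeable, and the errors are independent of the covariates. The joint distribution of the covariates is fixed. Stage 2 uses feasible generalized least squares with the compound symmetric correlation matrix $C(\hat\rho)$. Here $\hat\rho$ is the average of $(d_i-\bar d)(d_{i'}-\bar d)$ over pairs of distinct relatives, divided by $\hat v=n^{-1}\sum_i(d_i-\bar d)^2$. For $\ell=1$, take $C=1$.

**Theorem 4.** *Let the joint error distributions have margins in $\mathcal F_K$ and converge weakly to a limit with margin $F$. Suppose that, under the limit, $(|\varepsilon_1-b|,\dots,|\varepsilon_\ell-b|)$ has a nonsingular covariance matrix for every median $b$ of $F$. Then:*

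*(a) $T_{anc}$ converges in distribution to $\chi^2_{k-1}$;*

*(b) if $F$ has a unique median, so does $T_{LAD}$.*

*For $\ell=1$ the nonsingularity condition is automatic, and $A_{anc}(\alpha)=\alpha$ for every design.*

Suppose the LAD estimate and the sample median of the errors are $\sqrt n$-consistent, as in the classical theory. Then the constraint is inactive with probability tending to one, so $T_{anc}=T_{LAD}$. The same holds under contiguous alternatives, so anchoring costs no local power in that setting.

## 3. Applications

The values below are calculated from the theorems, for unrelated individuals and a SNP in Hardy–Weinberg equilibrium with MAF $q$.

### 3.1 Genotype Groups

The smallest group has probability $q^2$, so $A_{LAD}(\alpha)=\alpha^{q^2+o(1)}$. This exponent is worse than the OLS exponent $1/4$ for every $q<1/2$.

For $q=0.1$ and $\alpha=5\times10^{-8}$, we have $c_\alpha=33.62$. Taking $a=3$ in (6), and using Theorem 3,
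$$
A_{LAD}\ge\Phi(-0.883)\,\Phi(1.272)\,\Phi(2.7)>0.16,\qquad A_{OLS}\le2\alpha^{1/4}<0.03.
$$

### 3.2 Additive Coding

Let $z$ be the minor allele count, $p=1-q$ and $s=(2pq)^{1/2}$. The polynomial $p_2$ takes the values $q/p$, $-1$, $p/q$ at $z=0,1,2$, so $\xi=1$. Between consecutive support points, $g$ decreases linearly from $q/s$ to $-p/s$. Theorem 2(b) gives
$$
\Lambda+\frac1\Lambda=2+\frac{1-q}{2q}.
$$
At $q=0.1$, additive coding reduces $\Lambda$ from 100 to 6.34. With this coding, LAD has the worse exponent exactly when $q<2/11$.

### 3.3 A Count Outcome

Let the outcome be Poisson with mean $\log2$ in all three genotype groups. Its medians fill $[0,1]$, with $\operatorname{var}|y|=\log2$ and $\operatorname{var}|y-1|=1-\log2$. For $q=0.1$, Corollary 1 shows that the limiting type 1 error of $gS_{LAD}$ exceeds $\alpha^{0.46}$ for all sufficiently small $\alpha$. That of the anchored test is $\alpha$.

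## 4. Discussion

Our results do not contradict the theorem of Soave and Sun (2017), which assumes an asymptotically normal stage 1 estimate. They show that this assumption cannot simply be dropped. Ties alone are harmless, by Theorem 4(b). The difficulty comes from a flat, or nearly flat, stretch of the distribution function at height $1/2$. Mean centring fails for many distributions, by an amount that imbalance cannot push beyond the bound of Theorem 3. Median centring fails for few, by an amount that grows as the smallest group shrinks.

Several limits should be kept in mind. Definition (2) lets $n$ grow first, and it excludes sequences that approach the symmetric two-point distribution. The comparison between LAD and OLS is claimed only in that sense. The exact exponents are for independent observations, and with three or more uncertain groups we have only formula (5) and the bounds in Theorem 2(c). Finally, we have not studied finite-sample performance. The proof of Theorem 4 allows any radius $r_n\hat\sigma$ with $r_n\to0$ and $\sqrt n\,r_n\to\infty$, and the best practical choice remains open.

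## Appendix A: Limiting Distributions of $gS_{LAD}$

Functions $\psi_n$ *epi-converge* to $\psi$ if, for each $b$, we have $\liminf\psi_n(b_n)\ge\psi(b)$ for all $b_n\to b$, and $\psi_n(b_n)\to\psi(b)$ for some $b_n\to b$. We use three facts from Rockafellar and Wets (1998, Proposition 7.4 and Theorems 7.6 and 7.17).

- An increasing sequence of closed functions epi-converges to its supremum.
- Every sequence has an epi-convergent subsequence.
- For convex functions the limit is closed and convex. If it is proper, convergence is uniform on compact subsets of the interior of its domain.

We also use the following consequence of van der Vaart (1998, Example 19.7 and Corollary 19.35).

**(E)** Let $|f_t-f_{t'}|\le C|t-t'|$ everywhere, for $t,t'$ in a bounded subset of $\mathbb R^k$. Then the empirical process $\mathbb G_n$ of an independent, identically distributed sample satisfies $E\sup_{|t-t'|\le\delta}|\mathbb G_nf_t-\mathbb G_nf_{t'}|\to0$ as $\delta\to0$, uniformly in $n$ and in the sampling distribution.

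**Lemma 1.** *Let closed convex functions $\psi_n\ge0$ epi-converge to $\psi$, with $\psi_n(m_n)=0$ for a bounded sequence $m_n$. Let $W_n\to W$ in $\mathcal Q$ and $t_n\to t$ in $\mathcal A$, and define $J_n$ by (4) using $(W_n,\psi_n)$. Suppose that $\limsup\{J_n(t_n)-J_n(t_n')\}\le0$ whenever $\|t_n'\|$ and $E_x\psi_n(t_n')$ are eventually bounded. Then $t$ minimizes $J$, and $\psi_n(t_n)\to\psi(t)$ in $L^1(\Pi)$.*

*Proof.* Pointwise in $x$, $\liminf\psi_n(t_n)\ge\psi(t)$. Fatou's lemma gives $\liminf J_n(t_n)\ge J(t)$.

We next show that $\limsup J_n(t_n)\le\inf J$. If the domain of $\psi$ is a single point, then $m_n$ converges to it, and we compare with $t_n'=m_n$. Otherwise, take an interior point $b$ and any $t'$ with $J(t')<\infty$. For $0<\eta<1$, the function $t_\eta=(1-\eta)t'+\eta b$ takes values in a compact subset of the interior. Hence
$$
J_n(t_\eta)\to J(t_\eta)\le(1-\eta)J(t')+\eta J(b),
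$$
and we let $\eta\to0$.

Thus $t$ is a minimizer and $E_x\psi_n(t_n)\to E_x\psi(t)<\infty$. Dominated convergence gives $E_x\{\psi(t)-\psi_n(t_n)\}_+\to0$, and $L^1$ convergence follows. ∎

*Proof of Theorem 1.* Let $m_n$ be a median of $F_n$, so that $|m_n|\le1$. Let $s_i=\pm1$ be the sign of $\varepsilon_i-m_n$, with ties randomized so that $Es_i=0$. As in Knight (1998), separate the linear part of the absolute value:
$$
|\varepsilon_i-b|=s_i\varepsilon_i-s_ib+B_i(b).
$$
Then $0\le B_i(b)\le2|b-m_n|$ and $\sqrt n\,EB_i(b)=\psi_n(b)$. The variable $s_i\varepsilon_i$ has mean $a_n=\min M_n$ and variance $\tau_n^2=1-a_n^2\ge\operatorname{var}|\varepsilon|\ge1/K$. It is uncorrelated with $s_i$, because $E(s_i^2\varepsilon_i)=0$.

Define $U_n\in\mathcal A$ and $W_n\in\mathcal Q$ by
$$
E_x(fU_n)=\frac1{\tau_n\sqrt n}\sum_if(x_i)(s_i\varepsilon_i-a_n),
\qquad
E_x(fW_n)=-\frac1{\sqrt n}\sum_if(x_i)s_i,
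$$
for all $f$ in $\mathcal A$ and $\mathcal Q$, respectively. By Lyapunov's theorem, $(U_n,W_n)$ converges in distribution to $(U,W)$.

Fix $f\in\mathcal A$, and let $G_n(t)$ be the empirical process of $f(x)B\{t(x)\}$. By (E), it is uniformly $O_p(1)$ on bounded sets. On
$$
S_n(R)=\{t:\ \|t\|\le R,\ E_x\psi_n(t)\le R\}
$$
its variance is uniformly $O(n^{-1/2})$, since $B$ is bounded there and has mean at most $R/\sqrt n$. Applying (E) with finite nets in $S_n(R)$ gives $\sup_{S_n(R)}|G_n|=o_p(1)$. This remains true if $R=R_n\to\infty$ slowly enough. Uniformly on $S_n(R_n)$, therefore,
$$
\frac1{\sqrt n}\sum_if(x_i)\{|\varepsilon_i-t(x_i)|-a_n\}
=E_x[f\{\tau_nU_n+W_nt+\psi_n(t)\}]+o_p(1). \tag{7}
$$

Let $\hat t$ be the LAD fit. Comparison with the zero function gives $\sum_i|\hat t(x_i)|\le2\sum_i|\varepsilon_i|$, so $\|\hat t\|=O_p(1)$. Comparison with $m_n$ gives
$$
\sum_iB_i\{\hat t(x_i)\}\le\sum_is_i\{\hat t(x_i)-m_n\}=O_p(\sqrt n),
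$$
so $E_x\psi_n(\hat t)=O_p(1)$. Thus $\hat t\in S_n(R_n)$ with probability tending to one. By (7) with $f=1$, it minimizes $J_n$ on that set up to $o_p(1)$.

By (7) for a basis of $\mathcal A$, the stage 2 regression sum of squares equals
$$
\|H\{\tau_nU_n+W_n\hat t+\psi_n(\hat t)\}\|^2+o_p(1).
$$
Also $\bar d=a_n+o_p(1)$ and $n^{-1}\sum_id_i^2=1+\|\hat t\|^2+o_p(1)$. The residual mean square is therefore $\tau^2+\|\hat t\|^2+o_p(1)$.

Pass to a subsequence along which $(U_n,W_n,\hat t)$ converges jointly with the remainder terms, and use an almost sure representation. Lemma 1 then yields (3) and (4). ∎

## Appendix B: The Worst Case for LAD

Three operations preserve admissibility and the ratio in (5):

- adding a constant to $\psi$;
- subtracting a constant from $W$ while adding the corresponding linear function to $\psi$;
- replacing $(t,\psi)$ by $(\lambda t,\lambda\psi(\cdot/\lambda))$, for $\lambda>0$.

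**Lemma 2.** *The supremum (5) is unchanged if we require $E_xW=0$ and either of the following: (i) $\psi$ is strictly convex, with domain in $[-1/2,1/2]$ and minimum 0; (ii) $\psi$ is finite and differentiable.*

*Proof.* Given an admissible triple, restrict $\psi$ to a compact interval containing the range of $t$. Replace $\psi(b)$ by $\psi(b)+\eta b^2$, and $W$ by $W-2\eta t$. Then $t$ is the unique minimizer, and the ratio tends to its original value as $\eta\to0$. The three operations give (i).

For (ii), start from (i) and use the envelopes $\inf_v\{\psi(v)+j(b-v)^2\}$. They are convex and differentiable, and they increase to $\psi$ as $j\to\infty$. They grow quadratically, so the corresponding minimizers of (4) exist and are bounded. By Lemma 1, the ratios converge. ∎

**Lemma 3.** *Let $\psi$ be closed and convex, with domain in $[-1/2,1/2]$ and minimum 0. Then $\psi$ occurs in Theorem 1 with arbitrarily small $\tau>0$.*

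*Proof.* Let $F$ have mass $\eta$ at each of $\pm1/2$ and mass $1/2-\eta$ at each of $\pm b_\eta$, with $b_\eta$ chosen to give unit variance. Then $\tau^2=\operatorname{var}|\varepsilon|$ is positive and tends to zero with $\eta$.

The convex functions $\gamma_n(b)=\inf_v\{\psi(v)+n^{1/4}|b-v|\}$ increase to $\psi$. Set $F_n(b)=1/2+\gamma_n'(b+)/(2\sqrt n)$ on $[-1/2,1/2)$, and $F_n=F$ elsewhere. For large $n$ this is a distribution function, and $F_n\to F$.

Since $M_n'=2F_n-1$ almost everywhere, $\psi_n=\gamma_n$ on $[-1/2,1/2]$ and $\psi_n\ge\gamma_n$ elsewhere. Thus $\psi_n$ epi-converges to $\psi$. Standardizing $F_n$ is an affine change that tends to the identity. It preserves this limit and places $F_n$ in a fixed $\mathcal F_K$. ∎

*Proof of Theorem 2.* We evaluate $\Lambda$ first.

**Part (c).** Take an admissible triple with $E_xW=0$. Comparing $t$ with constants gives
$$
E_x\{\psi(t)-\inf\psi\}\le-E_x(Wt)\le\|W\|\,\|t\|.
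$$
Every mean-zero $f\in\mathcal A$ with $\|f\|=1$ satisfies $|f|\le L$. Hence $|E_x\{f\psi(t)\}|$ and $|E_x(fWt)|$ are each at most $L\|W\|\|t\|$. This proves $\Lambda\le4L^2$. It also shows that the numerator of (5) vanishes whenever the denominator does.

For the lower bound, take $W=1+Lu$. Then $\operatorname{var}_xW=L^2$, and $E_x(Wf)=f(z_0)$ for all $f\in\mathcal A$. Let $t=a-bu$ with $b\ge0$, and let $\psi$ equal 0 on $[a-bL,\infty)$ and $+\infty$ elsewhere. Since $u\le L=u(z_0)$ on the support, the triple is admissible. Now
$$
E_x(uWt)=aL-b(1+L\kappa),\qquad\|t\|^2=a^2+b^2.
$$
Maximizing over $(a,b)$ gives $\Lambda\ge1+(\kappa+1/L)^2$.

**The value in part (a).** Here $L^2=(1-w)/w$ and $\kappa=L-1/L$, so part (c) gives $\Lambda\ge1/w$.

For the converse, $\mathcal A$ contains every function of the group. Each $t_j$ therefore minimizes $W_jb+\psi(b)$ over $b$, and the minimum values satisfy $V_i-V_j\le(W_i-W_j)t_j$. The symmetrization used for convex Poincaré inequalities (Boucheron et al., 2013, Chapter 3) gives
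$$
\operatorname{var}_xV=\sum_{i,j}w_iw_j(V_i-V_j)_+^2
\le\sum_jw_jt_j^2\{\operatorname{var}_xW+(W_j-E_xW)^2\}.
$$
By the Cauchy–Schwarz inequality, $(W_j-E_xW)^2\le\operatorname{var}_x(W)(1-w_j)/w_j$. The right side is thus at most $\|t\|^2\operatorname{var}_x(W)/w$.

**Part (b).** Put $\kappa=E_xu^3$ and use Lemma 2(ii). Write $t=a+bu$ and $W=-\lambda u+\omega p_2/\xi$, with $\omega=0$ and the last term omitted if $\xi=0$. If $b=0$, the ratio is at most 1. Otherwise we may assume $b>0$, by replacing $(W,\psi,t)$ with $(-W,\psi(-\,\cdot),-t)$.

Let $\phi(u)=\psi(a+bu)/b$. The first-order conditions for (4) are $E_x\phi'(u)=0$ and $E_x\{u\phi'(u)\}=\lambda$. Substitute $\phi'(u)=\phi'(u_-)+\int1(u>\theta)\,d\phi'(\theta)$, with integrals over $(u_-,u_+)$. Writing $e(\theta)=E_x\{u1(u>\theta)\}>0$, we obtain $\lambda=\int e\,d\phi'$ and
$$
E_x\{u\phi(u)\}=\int E_x\{(u^2-\theta u-1)1(u>\theta)\}\,d\phi'(\theta)=\int(g+\kappa)\,e\,d\phi'.
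$$
The last integral equals $\lambda(\bar g+\kappa)$ for some $\bar g$ with $|\bar g|\le G$. Since $E_x(uWt)=-\lambda a-\lambda b\kappa+\omega b\xi$, the ratio in (5) is
$$
\frac{\{\lambda(b\bar g-a)+\omega b\xi\}^2}{(a^2+b^2)(\lambda^2+\omega^2)}.
$$
Its supremum for fixed $\bar g$ is the squared operator norm of $\begin{pmatrix}-1&\bar g\\0&\xi\end{pmatrix}$. This is the larger root of the stated quadratic with $\bar g$ in place of $G$, and it increases with $\bar g^2$.

Conversely, let $\theta$ not be an atom of $u$. For $\lambda>0$, the function
$$
\phi(u)=\lambda\{(u-\theta)_+-u\operatorname{pr}(u>\theta)\}/e(\theta)
$$
satisfies the first-order conditions for every $a$, $b>0$ and $\omega$, and it gives $\bar g=g(\theta)$. Since $g$ is right-continuous, such values approach $G$ in absolute value.

**The upper bound on $A_{LAD}$.** By (3), (5) and the Cauchy–Schwarz inequality,
$$
T_\infty\le\frac{\{\tau\|HU\|+\|t\|(\Lambda\operatorname{var}_xW)^{1/2}\}^2}{\tau^2+\|t\|^2}
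\le\|HU\|^2+\Lambda\operatorname{var}_xW.
$$
The right side is distributed as $\chi^2_{k-1}+\Lambda\chi^2_\nu$. Apply Theorem 1 along a subsequence attaining the limit superior in (2). Since $\Lambda\ge1$ and $c_\alpha\sim2\log(1/\alpha)$, the resulting bound is $\alpha^{1/\Lambda+o(1)}$.

**The lower bound on $A_{LAD}$.** Take a triple $(W_0,\psi,t_0)$ as in Lemma 2(i), with a positive ratio. Each $W$ has a unique minimizer $t(W)$. By Lemma 1,
$$
R(W)=\frac{\|H[Wt(W)+\psi\{t(W)\}]\|^2}{\|t(W)\|^2}
$$
is continuous at $W_0$. Fix $0<R_0<R(W_0)$, and choose a ball $O$ centred at $W_0$ on which $t(W)\ne0$ and $R>R_0$.

Put $s^2=c_\alpha/R_0$ and apply Lemma 3 to $s\psi$. On the event $W\in sO$, the statistic (3) tends to $s^2R(W/s)>c_\alpha$ as $\tau\to0$. The portmanteau theorem and Fatou's lemma give
$$
A_{LAD}(\alpha)\ge\operatorname{pr}(W\in sO)
\ge e^{-s^2\|W_0\|^2/2}\operatorname{pr}\{W\in s(O-W_0)\}
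=\alpha^{\|W_0\|^2/R_0+o(1)}.
$$
The second inequality follows by shifting the Gaussian density and using the symmetry of $O-W_0$. The quotient $R_0/\|W_0\|^2$ can be made arbitrarily close to $\Lambda$, which proves the limit.

**Inequality (6).** Use Lemma 3 with $\psi(b)=ab$ on $[0,1/2]$ and $+\infty$ elsewhere. The $W_j$ are independent $N(0,1/w_j)$ variables. Suppose that $W_1+a<0$ and $W_j+a>0$ for all $j>1$. Then $t=(1/2,0,\dots,0)$, and (3) tends to $(1-w)(W_1+a)^2$ as $\tau\to0$. The right side of (6) is the probability that these signs hold and this limit exceeds $c_\alpha$. ∎

*Proof of Corollary 1.* For fixed $F$, the limit $\psi$ is 0 on the interval of medians and $+\infty$ elsewhere. Each $t_j$ is the endpoint selected by the sign of $W_j$. Put $v_j=\operatorname{var}|\varepsilon-b_j|=\tau^2+b_j^2$. Then $r>1$ implies $b_1(b_1-b_2)>0$.

Consider the event that $(U_1,W_1)$ lies within distance 1 of $-s(\tau,b_1)$, while every other group has $|U_j|,|W_j|\le1$ and selects $b_2$. For large $s$, group 1 selects $b_1$. The event has probability $\exp\{-wv_1s^2/2+O(s)\}$, and on it
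$$
T_\infty=\frac{w(1-w)v_1^2s^2}{wv_1+(1-w)v_2}+O(s).
$$
Choosing $s$ so that this just exceeds $c_\alpha$ throughout the event gives the stated exponent. ∎

## Appendix C: The Worst Case for OLS

*Proof of Theorem 3.* Let $F_n\in\mathcal F_K$ and $v_n=\operatorname{var}|\varepsilon|$. The OLS fit is $\hat h/\sqrt n$, where $\hat h$ is asymptotically standard Gaussian in $\mathcal A$. By (E), for $f\in\mathcal A$,
$$
\frac1{\sqrt n}\sum_if(x_i)\{d_i-M_n(0)\}=E_x[f\{v_n^{1/2}U_n+\phi_n(\hat h)\}]+o_p(1).
$$
Here $\phi_n(h)=\sqrt n\{M_n(h/\sqrt n)-M_n(0)\}$, and $U_n$ is defined as in Appendix A from the standardized $|\varepsilon_i|$. The residual mean square is $v_n+o_p(1)$.

The right derivative of $M_n$ at $b$ is $-Es$, where $s=2\cdot1(\varepsilon>b)-1$. We have
$$
\operatorname{cov}(s,\varepsilon)\ge E|\varepsilon|-2|b|,\qquad\operatorname{cov}(s,\varepsilon)^2\le1-(Es)^2.
$$
It follows that $(Es)^2\le v_n+4|b|$. On bounded sets, $\phi_n$ therefore has Lipschitz constant at most $v_n^{1/2}+o(1)$. Consequently
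$$
\|H\phi_n(\hat h)\|^2\le\operatorname{var}_x\phi_n(\hat h)\le\{v_n+o_p(1)\}\|H\hat h\|^2,
$$
and $T_{OLS}^{1/2}\le\|HU_n\|+\|H\hat h\|+o_p(1)$. Each squared norm tends in distribution to $\chi^2_{k-1}$. A union bound gives the upper inequality.

For the lower inequality, let $F$ be the standardized two-point distribution with $\operatorname{pr}(\varepsilon>0)=p\ne1/2$. Then $|\varepsilon|=E|\varepsilon|+(1-2p)\varepsilon$, $v_n=(1-2p)^2$, and $M_n$ has slope $1-2p$ near 0. Both $v_n^{1/2}U_n$ and $\phi_n(\hat h)$ equal $(1-2p)\hat h+o_p(1)$. Hence $T_{OLS}$ tends in distribution to $4\chi^2_{k-1}$. ∎

## Appendix D: Validity under Sample Correlation

Let $\hat m$ be the sample median of the errors, and put $e_i=|\varepsilon_i-\hat m|$.

**Lemma 4.** *Under the assumptions of Theorem 4, $T$ tends in distribution to $\chi^2_{k-1}$ for any stage 1 fit $\hat t$ such that (i) $\sum_id_i\le\sum_ie_i$ with probability tending to one, and (ii) $\|\hat t-\hat m\|=o_p(1)$.*

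*Proof.* Centre the covariates so that $Ez=0$, and use the subscript $f$ for family blocks. Since $\mathbf1$ is an eigenvector of $C(\hat\rho)$,
$$
T=\frac{(n-k)\,S^T\hat\Omega^{-1}S}{n\hat v-S^T\hat\Omega^{-1}S},
\qquad
S=\frac1{\sqrt n}\sum_fZ_f^TC(\hat\rho)^{-1}(d_f-\bar d\mathbf1),
$$
where $\hat\Omega=n^{-1}\sum_f(Z_f-\mathbf1\bar z^T)^TC(\hat\rho)^{-1}(Z_f-\mathbf1\bar z^T)$.

Let $\Gamma(b)$ be the covariance matrix in Theorem 4. It is compound symmetric and continuous in $b$. The distance from $\hat m$ to the set of medians of $F$ tends to zero in probability. By the law of large numbers, uniformly in bounded $b$, the sample covariance matrix of the vectors $e_f$ is $\Gamma(\hat m)+o_p(1)$.

Compute $(\tilde v,\tilde\rho)$ from the $e_i$ as $(\hat v,\hat\rho)$ is computed from the $d_i$. By (ii), $\max_i|d_i-e_i|=o_p(1)$. Thus both $\tilde vC(\tilde\rho)$ and $\hat vC(\hat\rho)$ equal $\Gamma(\hat m)+o_p(1)$, and their inverses are $O_p(1)$.

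We now replace $d_i$ by $e_i$ in $S$. Using only the errors, choose $s_i\in[-1,1]$ with $\sum_is_i=0$ and $s_i=\operatorname{sign}(\varepsilon_i-\hat m)$ whenever $\varepsilon_i\ne\hat m$. With $\delta=\hat t-\hat m$, convexity gives
$$
d_i=e_i-s_i\delta(x_i)+B_i,\qquad B_i\ge0.
$$
By (i), $\sum_iB_i\le\sum_is_i\delta(x_i)$ with probability tending to one.

The row $a_i$ of $C(\hat\rho)^{-1}Z_f$ is a linear combination of $z_i$ and its family mean $\bar z_f$, with coefficients that are $O_p(1)$ and common to all $i$. Let $\zeta_i$ be any one of $x_i$, $z_ix_i^T$ or $\bar z_fx_i^T$. These variables are bounded and, by exchangeability, have a mean that does not depend on $i$. Given the errors, $\sum_is_i\zeta_i$ therefore has mean zero and variance $O(n)$.

With (ii), this gives $\sum_iB_i=o_p(\sqrt n)$ and $\sum_ia_is_i\delta(x_i)=o_p(\sqrt n)$. Since $B_i\ge0$, also $\sum_ia_iB_i=o_p(\sqrt n)$. Moreover, $\bar d-\bar e=o_p(1)$, and the sums $\sum_ia_i$, $\sum_iz_i(e_i-\bar e)$ and $\sum_i\bar z_f(e_i-\bar e)$ are $O_p(\sqrt n)$. Hence
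$$
S=\frac1{\sqrt n}\sum_fZ_f^TC(\tilde\rho)^{-1}(e_f-\bar e\mathbf1)+o_p(1).
$$

Given the errors, the leading term is a sum of independent mean-zero vectors. Its conditional covariance matrix is
$$
\tilde v\,\ell^{-1}E_Z\{Z_f^TC(\tilde\rho)^{-1}Z_f\}+o_p(1)=\hat v\,\hat\Omega+o_p(1),
$$
and this matrix has an $O_p(1)$ inverse. The fourth-moment bound gives Lyapunov's condition in probability. The conditional central limit theorem completes the proof. ∎

*Proof of Theorem 4.* The OLS fit is uniformly $O_p(n^{-1/2})$ on the support of $\Pi$. A sample median changes by no more than the largest change in the data. The fit from Stage 1.1 is therefore uniformly $\hat m+O_p(n^{-1/2})$. Since $\hat\sigma\to1$ in probability, the constant $\hat m$ is feasible in Stage 1.2 with probability tending to one. This gives (i), and the constraint gives (ii). Lemma 4 proves part (a).

For ordinary LAD, (i) is immediate. Its convex criterion, divided by $n$, converges pointwise in probability to $E_xE_F|\varepsilon-t(x)|$. If $F$ has a unique median $m$, this limit is minimized only at $t=m$. By convexity, $\hat t\to m$ in probability, and likewise $\hat m\to m$. This gives (ii) and proves part (b).

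For $\ell=1$ and any median $b$,
$$
\operatorname{var}|\varepsilon-b|=1+b^2-(E|\varepsilon-b|)^2\ge1-(E|\varepsilon|)^2\ge1/K.
$$
Part (a) and the weak compactness of $\mathcal F_K$ then give $A_{anc}(\alpha)=\alpha$. ∎
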